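\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\col}[2]{\left(\begin{array}{c}#1\\[3pt] #2\end{array}\right)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
{\LARGE\bfseries A Short Proof of Taneja's Sequences of Inequalities
Among Divergence Measures\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In 2010 Taneja proved a sequence of inequalities among nineteen differences of
eight symmetric divergence measures, for finite probability distributions with
positive entries. His proof studies a separate quotient of second derivatives
for each link. We give a short, self-contained proof of the whole sequence.
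Each measure is represented by a point of the plane depending on one parameter,
and each link becomes a comparison between the slopes of two chords. All the
comparisons follow by linear arithmetic from elementary bounds on four
quantities. The argument also explains the constants and shows that none of them
can be improved.
\end{abstract}

\section{Introduction}

Fix $n\ge2$, and let $P$ and $Q$ range over
\[
\Gamma_n=\Big\{(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\}.
\]
We deal with eight measures, which fall into two groups. The argument
$(P\|Q)$ is omitted throughout.

\medskip\noindent
\textbf{$\bullet$ Algebraic Measures}
\begin{gather*}
\Delta=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h=\frac12\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2,\qquad
\Psi=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\\
K_0=\sum_{i=1}^n\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},\qquad
F=\frac12\sum_{i=1}^n\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}}.
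\end{gather*}
\textbf{$\bullet$ Logarithmic Measures}
\begin{gather*}
J=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}},\\
I=\frac12\sum_{i=1}^n\Big(p_i\ln\frac{2p_i}{p_i+q_i}
 +q_i\ln\frac{2q_i}{p_i+q_i}\Big).
\end{gather*}
The first group consists of the \textit{triangular discrimination}, the
\textit{Hellinger discrimination}, the \textit{symmetric chi-square divergence},
and the measures $K_0$ of Jain and Srivastava \cite{jas} and $F$ of Kumar and
Johnson \cite{kuj}. The second consists of the \textit{J-divergence}, the
\textit{arithmetic-geometric mean divergence} and the \textit{Jensen-Shannon
divergence}. They are known to satisfy (see \cite{tan10})
\begin{equation}\label{base}
\tfrac14\Delta\le I\le h\le\tfrac18J\le T\le\tfrac18K_0
\le\tfrac1{16}\Psi\le\tfrac1{16}F.
\end{equation}
We write $\overline X$ for the multiple of $X$ that occurs in (\ref{base}), and
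put $D_{XY}=\overline X-\overline Y$. Thus $D_{FJ}=\frac1{16}F-\frac18J$.

\subsection{Earlier Work}

Taneja compared the differences not involving $K_0$ or $F$ in \cite{tan05}. The
main result of \cite{tan10}, its Theorem 3.1, is a sequence of inequalities that
involves all eight measures. To prove a link, he writes both sides as Csisz\'ar
divergences $\sum q_if(p_i/q_i)$, forms the quotient of the second derivatives
of the two generators, and differentiates it to locate its supremum. This takes
thirteen convexity computations and eighteen quotients, with factors of degree
up to twelve in $\sqrt{p_i/q_i}$. The remaining links come from \cite{tan05}.
The later extensions \cite{tan11a,tan11b} also proceed one link at a time.

\subsection{The Present Approach}

We too compare second derivatives, but we compute only one for each measure and
never differentiate a quotient of them. Suitably normalized, the eight second
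derivatives are short Laurent polynomials in the ratio $c$ of the arithmetic
mean to the geometric mean. We write each one as $1+a(c-1)+b(c)(c-1)^2$. The
integers $a$ account for all the constants in the theorem, and the inequalities
reduce to an ordering of slopes between the points $(a,b)$.

The tools are standard. Hyperbolic substitutions are customary in the theory of
means; see, for example, S\'andor \cite{san}. Lemma \ref{rep} is a symmetric form
of the known integral representation of $f$-divergences
\cite{osv}, \cite[Proposition 3]{sav}. The weights $1/c$, $1$, $c$ found below
for $I$, $h$, $J$ reflect a relation with the harmonic, geometric and arithmetic
means noted by M.~Shannon \cite{sha}. Our contribution is the reduction to
slopes. No cited result is used in the proofs.

\section{Representation of Differences of Divergences}

Put $g_i=\sqrt{p_iq_i}$ and $t_i=\frac12|\ln(p_i/q_i)|$. For a continuous
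function $w$ on $[1,\infty)$, define
\[
L[w]=\sum_{i=1}^n g_i\int_0^{t_i}\sinh(t_i-s)\,w(\cosh s)\,ds.
\]
The functional $L$ is linear, and $L[w]\ge0$ whenever $w\ge0$. For $c\ge1$, put
$u=c-1$ and
\[
r=\frac1c,\qquad d=3r+2r^2+r^3,\qquad y=12+4u,\qquad
z=\tfrac{75}2+30u+\tfrac{15}2u^2 .
\]
Since $u\ge0$, we have at once
\begin{equation}\label{facts}
0<r\le1,\qquad 3r\le d\le6r,\qquad y\ge12,\qquad z\ge3y+\tfrac32 .
\end{equation}

\begin{lemma}\label{rep}
Each of the eight measures satisfies $\overline X=L[w_X]$, where
$w_X=1+a_Xu+b_Xu^2$ is given by the following table, in which $c=\cosh t$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|r|c}
X&\varphi_X(t)&w_X(c)&a_X&b_X\\ \hline
\Delta&\frac12(c-c^{-1})&c^{-3}&-3&d\\
I&t\sinh t-c\ln c&c^{-1}&-1&r\\
h&c-1&1&0&0\\
J&\frac12t\sinh t&c&1&0\\
T&c\ln c&2c-c^{-1}&3&-r\\
K_0&\frac12(c^2-1)&\frac12(3c^2-1)&3&\frac32\\
\Psi&\frac12(c^3-c)&4c^3-3c&9&y\\
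F&\frac12(c^4-c^2)&1+\frac{15}2(c^4-c^2)&15&z
\end{array}
\]
\end{lemma}

\begin{proof}
Every summand is symmetric in $p_i$ and $q_i$, so we may substitute
$p_i=g_ie^{t_i}$ and $q_i=g_ie^{-t_i}$. Then $p_i+q_i=2g_i\cosh t_i$ and
$p_i-q_i=2g_i\sinh t_i$, and the definitions become
$\overline X=\sum_i g_i\varphi_X(t_i)$.

Let $\mathcal D\varphi=\varphi''-\varphi$, with derivatives taken in $t$. Using
$c''=c$ and $(c')^2=c^2-1$, we find
\[
\mathcal D(c^k)=(k^2-1)c^k-k(k-1)c^{k-2},\qquad
\mathcal D(c\ln c)=2c-c^{-1},\qquad \mathcal D(t\sinh t)=2c .
\]
These rules give $\mathcal D\varphi_X=w_X(c)$ in every row. Also
$\varphi_X(0)=\varphi_X'(0)=0$. Hence
\[
\int_0^t\sinh(t-s)\,w_X(\cosh s)\,ds
=\Big[\sinh(t-s)\varphi_X'(s)+\cosh(t-s)\varphi_X(s)\Big]_{s=0}^{s=t}
=\varphi_X(t),
\]
and so $\overline X=L[w_X]$.

For the last two columns, put $c=1+u$ in the nonnegative powers of $c$. For the
negative powers, apply $1-r=ru$ twice:
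\[
r=1-ru=1-u+ru^2,\qquad r^3=1-(r+r^2+r^3)u=1-3u+du^2. \qedhere
\]
\end{proof}

When $a_X>a_Y$, define the normalized difference and the slope
\[
N_{XY}=\frac{2}{a_X-a_Y}\,D_{XY},\qquad m_{XY}=\frac{b_X-b_Y}{a_X-a_Y}.
\]
Subtracting two rows of the table gives
\begin{equation}\label{key}
N_{XY}=2L[u]+2L[u^2m_{XY}].
\end{equation}
The first term is the same for every pair $X,Y$. Therefore \emph{an inequality
between two slopes, valid for all $c\ge1$, implies the same inequality between
the normalized differences}.

\section{Sequences of Inequalities}

We now prove Theorem 3.1 of \cite{tan10}. The two rows of a bracket are parallel
branches: the sequence holds whichever row is chosen in each bracket.

\begin{theorem}\label{main}
For all $P,Q\in\Gamma_n$,
\begin{align}
&\col{\frac13D_{T\Delta}}{2D_{hI}}
\le\col{\frac13D_{K_0\Delta}}{2D_{Jh}}
\le\tfrac12D_{K_0I}\le\tfrac23D_{K_0h}
\le\col{D_{K_0J}}{\frac16D_{\Psi\Delta}}
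\le\tfrac15D_{\Psi I}\le\tfrac14D_{\Psi J}\notag\\
&\quad\le\col{\frac13D_{\Psi T}}{\frac13D_{\Psi K_0}\le\frac19D_{F\Delta}}
\le\tfrac18D_{FI}\le\tfrac2{15}D_{Fh}\le\tfrac17D_{FJ}
\le\col{\frac16D_{FT}}{\frac16D_{FK_0}}\le\tfrac13D_{F\Psi}.\label{chain}
\end{align}
\end{theorem}

\begin{proof}
The coefficient of each $D_{XY}$ in (\ref{chain}) is $2/(a_X-a_Y)$, so each term
is $N_{XY}$. By (\ref{key}) it is enough to prove the sequence with $m_{XY}$ in
place of $N_{XY}$. Read from the table, term for term, this is
\begin{align*}
&\col{-\frac{r+d}6}{-r}
\le\col{\frac14-\frac d6}{0}
\le\frac38-\frac r4\le\frac12
\le\col{\frac34}{\frac{y-d}{12}}
\le\frac{y-r}{10}\le\frac y8\\
&\quad\le\col{\frac{y+r}6}{\frac{y-3/2}6\le\frac{z-d}{18}}
\le\frac{z-r}{16}\le\frac z{15}\le\frac z{14}
\le\col{\frac{z+r}{12}}{\frac{z-3/2}{12}}\le\frac{z-y}6 .
\end{align*}
We check it from left to right using only (\ref{facts}), which implies in
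particular $r\le d\le6$ and $z>36$.

\smallskip\noindent
\textbf{(i) For the terms up to $\frac12$:} Since $0<d\le6r$, the number
$-\frac d6$ lies above both entries of the first bracket and below both entries
of the second. Since $d\ge3r$ and $r\le1$, both entries of the second bracket are
at most $\frac14-\frac r4\le\frac38-\frac r4\le\frac12$.

\smallskip\noindent
\textbf{(ii) For the terms in $y$:} From $r\le d\le6$, $r\le 1$ and $y\ge12$ we
get
\[
\frac12\le\frac{y-d}{12}\le\frac{y-r}{10},\qquad
\frac12\le\frac34\le\frac{y-r}{10}\le\frac y8\le\frac{y-3/2}6\le\frac{y+r}6 .
\]

\noindent
\textbf{(iii) For the passage from $y$ to $z$:} From $z\ge3y+\frac32$,
$r\le d\le6$ and $y\ge8r$ we get
\[
\frac{y-3/2}6\le\frac{z-6}{18}\le\frac{z-d}{18}\le\frac{z-r}{16},\qquad
\frac{y+r}6\le\frac{3y}{16}\le\frac{z-r}{16}.
\]

\noindent
\textbf{(iv) For the terms in $z$:} From $z\ge\frac{21}2$ and $z\ge2y+r$ we get
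\[
\frac{z-r}{16}\le\frac z{15}\le\frac z{14}\le\frac{z-3/2}{12}
\le\frac{z+r}{12}\le\frac{z-y}6 . \qedhere
\]
\end{proof}

\begin{remark}\label{sharp}
The constants are best possible for every $n\ge2$. Fix $P$ and let $Q\to P$ with
$Q\ne P$. Then $L[u]>0$ and $|L[u^2m_{XY}]|\le\varepsilon L[u]$, where
$\varepsilon$ is the maximum of $|u\,m_{XY}|$ on $1\le c\le\max_i\cosh t_i$. As
$\varepsilon\to0$, formula (\ref{key}) shows that the ratio of any two terms of
(\ref{chain}) tends to $1$. So no link remains true when its right side is
multiplied by a constant less than $1$.
\end{remark}

\begin{remark}
In \cite{tan10} the factor $\frac13$ of $D_{\Psi T}$ and $D_{\Psi K_0}$ is printed
in front of the bracket that also contains $\frac19D_{F\Delta}$. It does not apply
to that entry. Parts (x) and (xii) of the proof there establish
$D_{\Psi K_0}\le\frac13D_{F\Delta}$ and $D_{F\Delta}\le\frac98D_{FI}$, exactly as
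in (\ref{chain}), whereas $D_{\Psi K_0}\le\frac19D_{F\Delta}$ would contradict
Remark \ref{sharp}.
\end{remark}

\begin{remark}
Convexity was not needed above, but it follows easily. We have
\[
L[w]=\frac12\int_0^\infty\sum_{i=1}^n
\max\{0,\ p_ie^{-s}-q_ie^{s},\ q_ie^{-s}-p_ie^{s}\}\;w(\cosh s)\,ds,
\]
so $L[w]$ is convex in $(P,Q)$ when $w\ge0$. Thus the gap in each link of
(\ref{chain}) is convex. Moreover $w_X$ is nondecreasing down the table: the first
five rows read $r^3\le r\le1\le c\le2c-r$, and from $T$ onwards neither $a_X$ nor
$b_X$ decreases. This proves (\ref{base}) and the convexity of all its $28$
nonnegative differences.
\end{remark}

\subsection{Unified Inequalities}

Section 3.1 of \cite{tan10} joins (\ref{chain}) to the earlier inequalities of
\cite[Theorem 5.1]{tan05}. Those not already implied by (\ref{chain}) are
contained in
\begin{gather*}
D_{I\Delta}\le\tfrac23D_{h\Delta}
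\le\col{\frac12D_{J\Delta}\le\frac13D_{T\Delta}}{2D_{hI}}
\le D_{TJ}\le\tfrac23D_{Th}\le2D_{Jh},\\
\tfrac15D_{\Psi I}\le\tfrac29D_{\Psi h}\le\tfrac14D_{\Psi J}.
\end{gather*}
The same table proves them. Each term is again an $N_{XY}$, and the slopes satisfy
\[
\frac{r-d}2\le-\frac d3\le\col{-\frac d4\le-\frac{r+d}6}{-r}
\le-\frac r2\le-\frac r3\le0,\qquad
\frac{y-r}{10}\le\frac y9\le\frac y8,
\]
because $d\ge3r>0$ and $y>0$.

\begin{remark}
The terms $\frac12D_{J\Delta}$ and $2D_{hI}$ are on separate branches here, as in
\cite{tan05,tan11b}. The combined display in Section 3.1 of \cite{tan10} places
the first before the second. That link is not part of Theorem \ref{main}, and it
fails in general, since $D_{hI}\le1$ and $\Delta\le2$ while $J$ is unbounded.
\end{remark}

\begin{thebibliography}{99}
\bibitem{jas} K.C. JAIN and A. SRIVASTAVA, On Symmetric Information Divergence
Measures of Csisz\'ar's $f$-Divergence Class, \textit{J. Appl. Math. Stat.
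Inform.}, \textbf{3}(2007), 85--102.

\bibitem{kuj} P. KUMAR and A. JOHNSON, On a Symmetric Divergence Measure and
Information Inequalities, \textit{J. Inequal. Pure Appl. Math.},
\textbf{6}(3)(2005), Article 65.

\bibitem{osv} F. \"OSTERREICHER and I. VAJDA, Statistical Information and
Discrimination, \textit{IEEE Trans. Inform. Theory}, \textbf{39}(1993),
1036--1039.

\bibitem{san} J. S\'ANDOR, Trigonometric and Hyperbolic Inequalities,
arXiv:1105.0859, 2011.

\bibitem{sav} I. SASON and S. VERD\'U, $f$-Divergence Inequalities, \textit{IEEE
Trans. Inform. Theory}, \textbf{62}(2016), 5973--6006; arXiv:1508.00335.

\bibitem{sha} M. SHANNON, Properties of $f$-Divergences and $f$-GAN Training,
arXiv:2009.00757, 2020.

\bibitem{tan05} I.J. TANEJA, Refinement Inequalities Among Symmetric Divergence
Measures, arXiv:math/0501303, 2005.

\bibitem{tan10} I.J. TANEJA, Sequences of Inequalities Among New Divergence
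Measures, arXiv:1010.0412, 2010.

\bibitem{tan11a} I.J. TANEJA, A Sequence of Inequalities among Difference of
Symmetric Divergence Measures, arXiv:1104.5700, 2011.

\bibitem{tan11b} I.J. TANEJA, Nested Inequalities Among Divergence Measures,
arXiv:1111.6372, 2011.
\end{thebibliography}
\end{document}
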